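# The Value of the Gradient in Chained Generalisation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chained information-theoretic generalisation bounds follow from either of two assumptions: regular increments of the loss between the hypotheses that the algorithm can output, or a regular gradient on a convex set containing them. Clerico et al. (2022) obtain the same bound in both cases. We show that the true worst-case errors can be far apart. For a quantised noisy mean of $m\ge d$ samples in dimension $d$, the worst-case error under subgaussian increments has order $\sqrt{d/m}$, which matches the chained mutual information bound. Under a subgaussian gradient it has order $d^{1/4}/\sqrt m$. The chained Wasserstein bound can lose the same factor $d^{1/4}$. No larger separation between the two assumptions is possible when the hypotheses form a separated net. For arbitrary finite hypothesis sets, we prove that the subgaussian separation is $O(d^{1/3})$. In particular, Kirszbraun's extension theorem fails for subgaussian processes, with a loss between $d^{1/4}$ and $d^{1/3}$, where general extension theory gives only $O(\sqrt d)$.

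## 1. Introduction

An information-theoretic generalisation bound has two ingredients: a regularity assumption on the loss, and a measure of how much the learnt hypothesis reveals about the sample. Russo and Zou (2019) and Xu and Raginsky (2017) paired subgaussianity with the Mutual Information (MI). Asadi et al. (2018) placed the assumption on the increments of the loss, and obtained a multi-scale bound by chaining. Zhou et al. (2022) and Chu and Raginsky (2023) later allowed random chains.

Clerico et al. (2022) extended chaining to general divergences, including the Wasserstein distance. Their main result (Theorem 4) assumes that the *gradient* of the loss is regular on a convex set. A second version (Theorem 22) assumes only regular *increments*, on an arbitrary compact set, and has the same conclusion. On convex sets the two subgaussian assumptions coincide (Lemma 14). For the non-convex hypothesis set of their Example 2, they suggest extending the loss to a convex set as one way to proceed.

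Several works show that particular information-theoretic bounds are loose in stochastic convex optimisation (Haghifam et al., 2023; Livni, 2023; Attias et al., 2024). Here we compare the two assumptions themselves, so our lower bounds apply to every bound derived from the weaker one.

The comparison is a Lipschitz extension problem. Maps from subsets of $\mathbb R^d$ into $L^\infty$ or $L^2$ extend with no loss (McShane, 1934; Kirszbraun, 1934). For $L^q$ with $2<q<\infty$, a dimension-dependent loss is necessary (Naor, 2001). For every Banach target the loss is $O(\sqrt d)$ (Lee and Naor, 2005). Building on a construction of Kalton, Mendel and Naor (2013) found a subspace of $\ell_1$ for which it is at least of order $d^{1/4}$. These results leave open whether subgaussian processes extend with a constant loss, and we have not found this question treated elsewhere.

### 1.1 Our contributions

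We address two questions. *Does the gradient assumption guarantee better generalisation than the chained bounds certify? If so, how large can its advantage over the increment assumption be?*

We first exhibit an algorithm for which the chained MI bound is optimal, up to a constant, under the increment assumption, but *can be improved by a factor of order $d^{1/4}$ under the gradient assumption* (Theorem 6). When $m=d$, every bound based on subgaussian increments between the possible outputs stays above a positive constant. Yet every loss with a subgaussian gradient has error $O(m^{-1/4})$. A second example gives the same separation for the chained Wasserstein bound (Proposition 8).

In the other direction, $d^{1/4}$ is the exact order of the largest advantage on separated nets. The upper bound there is a known smoothing argument (Proposition 4), which needs the hypotheses to fill a convex set. Our second main result removes all geometric assumptions in the subgaussian case, with the bound $O(d^{1/3})$ (Theorem 5). Its proof uses a nonlinear extension. We do not close the gap between the exponents $1/4$ and $1/3$ for arbitrary sets.

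## 2. Preliminaries

The sample $S=(X_1,\dots,X_m)$ consists of independent copies of $X\sim\mathbb P_X$, on a Polish space $\mathcal X$. An algorithm returns a random hypothesis $W$ in a finite set $\mathcal W\subset\mathbb R^d$. None of our constants depends on $|\mathcal W|$. For a loss $\ell$ we write $\ell_w=\ell(w,\cdot)$, always assumed integrable, and $\bar\ell_w=\ell_w-\mathbb E\ell_w(X)$. The expected generalisation error is
$$\mathcal G=-\frac1m\sum_{i=1}^m\mathbb E\,\bar\ell(W,X_i).$$

We measure regularity by a seminorm $N$ on functions of $x$. The main case is $N_{\rm SG}(f)$, the least $\xi$ such that $f(X)$ is $\xi$-subgaussian ($\xi$-SG):
$$\log\mathbb E e^{t(f(X)-\mathbb Ef(X))}\le t^2\xi^2/2\qquad\forall t\in\mathbb R.$$
The other cases are the Lipschitz constant $N_{\rm Lip}$, the standard deviation $N_2$, and the supremum norm $N_\infty$. With $\mathfrak W$ the $1$-Wasserstein distance, and $N_{\rm SG}$ computed under $\mu$, we have (Clerico et al., 2022, Lemma 9)
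$$|\mathbb E_\nu f-\mathbb E_\mu f|\le N_{\rm SG}(f)\sqrt{2\,\mathrm{KL}(\nu\|\mu)},\qquad|\mathbb E_\nu f-\mathbb E_\mu f|\le N_{\rm Lip}(f)\,\mathfrak W(\mu,\nu).\tag{1}$$

### 2.1 Notation and conventions

We write $\|\cdot\|$ for the Euclidean norm, $\theta$ for a unit vector, and $G$ for a standard Gaussian vector in $\mathbb R^d$. The map $\pi:\mathbb R^d\to\mathcal W$ is a Borel choice of nearest point, and $D(y)=\|y-\pi(y)\|$. A *separated net* of mesh $\varepsilon$ is a maximal $\varepsilon$-separated subset of a convex body.

The letters $c,C$ denote positive universal constants, which may change between lines, and $\asymp$ means equality up to such constants. Let $\|f\|_{\psi_2}=\inf\{b>0:\mathbb Ee^{f^2/b^2}\le2\}$. We use freely that $N_{\rm SG}(f)\le C\|f\|_{\psi_2}$, that the reverse inequality holds up to a constant for centred $f$, and that $\psi_2$ bounds are equivalent to Gaussian tail bounds (Vershynin, 2018, Sections 2.5–2.6).

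## 3. General results

### 3.1 Worst-case errors under the two assumptions

**Definition 1 (Worst-case errors).** Fix $\mathbb P_X$, an algorithm, and $N$.

- $\mathcal G_\Delta$ is the supremum of $|\mathcal G|$ over the losses on $\mathcal W$ with $N(\ell_w-\ell_{w'})\le\|w-w'\|$ for all $w,w'\in\mathcal W$.
- $\mathcal G_\nabla$ is the supremum of $|\mathcal G|$ over the losses that are $C^1$ on a convex body $K\supseteq\mathcal W$, have $\sup_{y\in K}(|\ell_y|+\|\nabla\ell_y\|)$ integrable, and satisfy $N(\theta\cdot\nabla\ell_y)\le1$ for all $y\in K$ and all $\theta$.

We call $\mathcal G_\Delta/\mathcal G_\nabla$ the *gain*.

Our results hold for every choice of $K$. Clerico et al. require a bounded envelope in place of an integrable one, which makes no difference when $\mathcal X$ is finite.

Take a loss of the second kind, integrate its gradient along segments, and compose it with the Euclidean projection onto $K$. By Jensen's inequality, the resulting loss satisfies
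$$N(\ell_y-\ell_{y'})\le\|y-y'\|\qquad\forall y,y'\in\mathbb R^d.\tag{2}$$
Hence $\mathcal G_\nabla\le\mathcal G_\Delta$.

A refining sequence on $K$ consists of finitely valued maps $\pi_k:K\to K$ such that $\pi_0$ is constant, $\pi_{k-1}\circ\pi_k=\pi_{k-1}$, and $\|\pi_k(y)-y\|\le\varepsilon_k\downarrow0$. Let $W_k=\pi_k(W)$, and give $\mathcal X^m$ the $\ell_2$ product metric. For $N_{\rm SG}$ and $N_{\rm Lip}$ respectively, Propositions 13 and 15 of Clerico et al. give the bounds
$$\mathcal B_{\rm MI}=\sum_{k\ge1}\varepsilon_{k-1}\sqrt{\frac{2I(W_k;S)}m},\qquad\mathcal B_{\mathfrak W}=\frac1{\sqrt m}\sum_{k\ge1}\varepsilon_{k-1}\,\mathbb E\,\mathfrak W(\mathbb P_S,\mathbb P_{S|W_k}).$$
Although they are stated for gradients, no choice of nets lets them benefit from a large gain.

**Lemma 2.** *For every refining sequence on $K$, we have $\mathcal G_\Delta\le2\mathcal B_{\rm MI}$ if $N=N_{\rm SG}$, and $\mathcal G_\Delta\le2\mathcal B_{\mathfrak W}$ if $N=N_{\rm Lip}$.*

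*Proof.* Choose a point of $\mathcal W$ in each fibre of $\pi_k$ that meets $\mathcal W$. Let $\tilde W_k$ be the point chosen in the fibre containing $W$. Then $\tilde W_0$ is constant, and $\tilde W_k=W$ for large $k$. The points $\tilde W_k$ and $\tilde W_{k-1}$ are determined by $W_k$ and lie in one fibre of $\pi_{k-1}$, so they are within $2\varepsilon_{k-1}$ of each other.

Given $W_k$, the difference of their empirical losses is therefore a fixed function of the sample. It is $(2\varepsilon_{k-1}/\sqrt m)$-SG under $\mathbb P_S$ in the first case, and $(2\varepsilon_{k-1}/\sqrt m)$-Lipschitz in the second. Apply (1) and Jensen's inequality, and sum over $k$. ∎

### 3.2 Upper bounds on the gain

**Definition 3 (Extension).** An *$L$-extension* of a loss on $\mathcal W$ is a finite sum $\tilde\ell(y,x)=\sum_i\phi_i(y)f_i(x)$, with $\phi_i\in C^1(\mathbb R^d)$ and $f_i$ integrable, that agrees with the loss on $\mathcal W$ and satisfies $N(\theta\cdot\nabla\tilde\ell_y)\le L$ for all $y$ and $\theta$.

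If every loss admissible for $\mathcal G_\Delta$ has an $L$-extension, then $\mathcal G_\Delta\le L\,\mathcal G_\nabla$.

The next result is essentially the Euclidean almost extension theorem of Naor and Schechtman (see Naor, 2020, Theorem 3), which refines Bourgain (1987). Appendix A.1 proves it in the form that we need.

**Proposition 4.** *If $\mathcal W$ is a separated net, every loss admissible for $\mathcal G_\Delta$ has a $13d^{1/4}$-extension. Hence $\mathcal G_\Delta\le13d^{1/4}\mathcal G_\nabla$.*

For general sets we have the following.

**Theorem 5.** *Let $N=N_{\rm SG}$ and let $\mathcal W\subset\mathbb R^d$ be any finite set. Every loss admissible for $\mathcal G_\Delta$ has a $Cd^{1/3}$-extension. Hence, for every data distribution, sample size, and algorithm,*
$$\mathcal G_\Delta\le Cd^{1/3}\,\mathcal G_\nabla.$$

*Outline of the proof.* The complete proof is in Appendices A.2 and A.3. At distance of order one from $\mathcal W$, it suffices to control increments of length $d^{-1/2}$. By duality, it suffices to do so on average over a given law of such increments. We replace the loss by a soft maximum over the endpoints of a random walk, which makes both Gaussian steps and jumps drawn from that law. The jumps force the increments to have exponential tails. The Gaussian steps make these tails drop much faster beyond a threshold. Together the two estimates give subgaussianity.

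## 4. Two concrete examples: MI and Wasserstein bounds

Both algorithms round a point $Y$ to a net of mesh $\varepsilon=d^{-1/4}$, the scale used by Mendel and Naor (2013). Both are symmetric in the sample, so $\mathcal G=-\mathbb E\bar\ell(W,X_1)$.

To bound $\mathcal G_\nabla$, we move from $W$ to $Y$ by an individual-sample estimate (Bu et al., 2019), and then use the stability of $Y$ (Bousquet and Elisseeff, 2002). This is a random chain, in the spirit of Zhou et al. (2022) and Chu and Raginsky (2023), through points that the algorithm never outputs.

### 4.1 The chained MI bound

**Example 1.** Let $d$ be large, $m\ge d$, and $M=\lfloor e^{3\sqrt d}\rfloor$. Draw $x_1,\dots,x_M$ independently and uniformly from $\{-1,1\}^d$. The expected uniform deviation of their empirical measure over half-spaces is at most $C\sqrt{d/M}$ (Vershynin, 2018, Theorem 8.3.23). Let $X=\pm x_j$, with a uniform sign and index. By Hoeffding's inequality, we can fix the points so that
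$$\mathbb P(|\theta\cdot X|>t)\le2e^{-t^2/2}+e^{-\sqrt d}\qquad\forall\theta,\ \forall t>0.\tag{3}$$
The law of $X$ is symmetric, and each atom has mass at least $e^{-4\sqrt d}$. Integrating (3) up to $t=\sqrt d$ gives $\mathbb E(\theta\cdot X)^2\le5$.

Let $\mathcal W$ be a separated net of mesh $\varepsilon$ in the centred ball of radius $2$. With $G$ independent of $S$, the algorithm returns
$$W=\pi(Y),\qquad Y=\frac1{\sqrt d}\Big(G+a\sum_{i=1}^mX_i\Big),\qquad a=\frac1{3\sqrt m}.$$

**Theorem 6.** *In Example 1, with $N=N_{\rm SG}$ and $d$ above a universal constant,*
$$\mathcal G_\Delta\asymp\inf\mathcal B_{\rm MI}\asymp\sqrt{\frac dm},\qquad\mathcal G_\nabla\asymp\frac{d^{1/4}}{\sqrt m},$$
*where the infimum is over all refining sequences on the ball.*

*Proof.* Put $\kappa=a\sqrt d=\frac13\sqrt{d/m}\le\frac13$.

*The cost of rounding.* Let $U=a\sum_iX_i/\sqrt d$. Then $\mathbb E\|U\|^2=1/9$ and
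$$\operatorname{Var}\|U\|^2=\frac{2m(m-1)a^4}{d^2}\,\mathbb E(X_1\cdot X_2)^2\le\frac{10}{81d}.$$
The variable $\|G\|^2/d$ has mean $1$ and variance $2/d$. Moreover,
$$\|W-Y\|\le\varepsilon+(\|G\|/\sqrt d-1)_++(\|U\|-1)_+.$$
Since $(s-1)_+\le|s^2-u|$ for $u\le1$, we get $(\mathbb E\|W-Y\|^2)^{1/2}\le\varepsilon+2/\sqrt d\le3\varepsilon$.

By data processing, $I(Y;X_1)\le I(G+aX_1;X_1)\le\kappa^2/2$. Suppose that a loss satisfies $N(\ell_{\pi(y)}-\ell_y)\le b(y)$ for all $y$. Applying (1) conditionally on $Y$, and then the Cauchy–Schwarz inequality, gives
$$|\mathbb E[\bar\ell(W,X_1)-\bar\ell(Y,X_1)]|\le\kappa\,(\mathbb E\,b(Y)^2)^{1/2}.\tag{4}$$

*Lower bound on $\mathcal G_\Delta$.* Take $\ell(y,x)=-\sin(y\cdot x)$, which is centred. Fix $y,y'$ and let $\delta=\max(\|y-y'\|,\varepsilon)$. The increment $|\ell_y-\ell_{y'}|$ never exceeds $2$. For $t\le2$ we have $\sqrt d=\varepsilon^{-2}\ge t^2/(4\delta^2)$, so (3) yields
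$$\mathbb P(|\ell_y(X)-\ell_{y'}(X)|>t)\le3e^{-t^2/(4\delta^2)}.$$
Thus $N(\ell_y-\ell_{y'})\le C\max(\|y-y'\|,\varepsilon)$. As $\mathcal W$ is $\varepsilon$-separated, $\ell/C$ is admissible for $\mathcal G_\Delta$.

Write $Y\cdot X_1=\gamma+\kappa+R$, where $\gamma=G\cdot X_1/\sqrt d$ and $R=a\sum_{i\ge2}X_i\cdot X_1/\sqrt d$. Here $\gamma$ is standard normal and independent of $S$, while $R$ is symmetric with $\mathbb ER^2\le5/9$. Therefore
$$\mathbb E\sin(Y\cdot X_1)=e^{-1/2}\sin\kappa\;\mathbb E\cos R\ge0.4\,\kappa.$$
By (4), $\mathcal G\ge(0.4-C\varepsilon)\kappa$. For large $d$, this gives $\mathcal G_\Delta\ge c\sqrt{d/m}$.

*Upper bound on $\mathcal G_\nabla$.* Let $\ell$ be any loss satisfying (2). By Chernoff's bound, a centred $\xi$-SG function satisfies
$$|f(x)|\le\xi\sqrt{2\log(1/p)}\tag{5}$$
at each atom $x$ of mass at least $p$. Hence $\bar\ell(\cdot,x)$ is $3d^{1/4}$-Lipschitz on $\mathbb R^d$.

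The point $Y-aX_1/\sqrt d$ is independent of $X_1$ and at distance $a$ from $Y$. So $|\mathbb E\bar\ell(Y,X_1)|\le3ad^{1/4}$, and (4) gives
$$|\mathcal G|\le3ad^{1/4}+3\varepsilon\kappa=\frac{2d^{1/4}}{\sqrt m}.\tag{6}$$

*The remaining inequalities.* Proposition 4 now gives $\mathcal G_\Delta\le26\sqrt{d/m}$ and $\mathcal G_\nabla\ge cd^{1/4}/\sqrt m$. Lemma 2 bounds $\mathcal B_{\rm MI}$ from below. Finally, take $\varepsilon_k=2^{1-k}$ and split each fibre of $\pi_{k-1}$ using a maximal $\varepsilon_k$-separated subset of it. This produces at most $5^d$ parts per fibre, so $I(W_k;S)\le kd\log5$ and $\mathcal B_{\rm MI}\le C\sqrt{d/m}$. ∎

**Corollary 7 (Extension of subgaussian processes).** *Let $e(d)$ be the infimum of the $L$ such that every process on a finite subset of $\mathbb R^d$, with $\|w-w'\|$-SG increments, extends to a process on $\mathbb R^d$ with $L\|y-y'\|$-SG increments. Then*
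$$cd^{1/4}\le e(d)\le Cd^{1/3}.$$
*The lower bound persists if the probability space may be enlarged.*

*Proof.* The upper bound is Theorem 5. For the lower bound we may take $d$ large. Restrict the normalised sine loss to $\mathcal W$ and consider any extension with constant $L$. Taking conditional expectations given $X$ removes any extra randomness without increasing $L$. After division by $L$, the extension satisfies (2). So (6) gives $c\sqrt{d/m}\le2Ld^{1/4}/\sqrt m$. ∎

Thus Lemma 14 of Clerico et al. has no dimension-free analogue on non-convex sets, however the loss is extended.

### 4.2 The chained Wasserstein bound

**Example 2.** Let $d\ge16$ and $m\ge1$. Let $X$ be standard Gaussian on $\mathcal X=\mathbb R^d$, equipped with the norm
$$\|x\|_*=\sup\{z\cdot x:\|z\|\le1,\ \|z\|_\infty\le\varepsilon\}.$$
This norm is at most $\|x\|$, and equals $\varepsilon$ on the coordinate vectors. Let $\mathcal W$ be a separated net of mesh $\varepsilon$ in the cube $[-d^{-1/2},d^{-1/2}]^d$. Put $Z=\sum_iX_i/\sqrt m$, let $Y$ be the projection of $Z/\sqrt d$ onto the cube, and return $W=\pi(Y)$.

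**Proposition 8.** *In Example 2, with $N=N_{\rm Lip}$, we have $\mathcal G_\Delta\asymp\sqrt{d/m}$ and $\mathcal G_\nabla\asymp d^{1/4}/\sqrt m$. In particular, $\mathcal B_{\mathfrak W}\ge cd^{1/4}\mathcal G_\nabla$ for every refining sequence.*

*Proof.* Distinct $w,w'\in\mathcal W$ satisfy $\|w-w'\|_\infty\le2\varepsilon^2\le2\varepsilon\|w-w'\|$. Hence $\ell(w,x)=-w\cdot x/2$ is admissible for $\mathcal G_\Delta$. Gaussian integration by parts gives $\mathbb E[Y\cdot Z]=\sqrt d\,\mathbb P(|Z_1|\le1)\ge0.68\sqrt d$. Since $\|W-Y\|\le\varepsilon\le1/2$,
$$\mathcal G_\Delta\ge\frac{\mathbb E[W\cdot Z]}{2\sqrt m}\ge0.09\sqrt{\frac dm}.$$

Now let $\ell$ be admissible for $\mathcal G_\nabla$, extended so that (2) holds. Given $Z$, the law of $X_1$ is Gaussian with mean $Z/\sqrt m$ and covariance $(1-1/m)\mathrm{Id}$. The affine coupling gives $\mathbb E\,\mathfrak W(\mathbb P_X,\mathbb P_{X_1|Z})\le2\sqrt{d/m}$. By (1), replacing $W$ with $Y$ changes $\mathcal G$ by at most $2\varepsilon\sqrt{d/m}$.

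Let $X'$ be an independent copy of $X$. Let $H^j$ take its first $j$ coordinates from $X'$ and the others from $X_1$. Exchanging $X_{1,j}$ and $X'_j$ preserves the joint law and swaps $H^{j-1}$ with $H^j$. It turns $Y$ into a point $Y^j$ with $\|Y-Y^j\|\le|X_{1,j}-X'_j|/\sqrt{dm}$. Thus
$$\begin{aligned}|\mathbb E[\ell_Y(H^j)-\ell_Y(H^{j-1})]|&=\tfrac12\big|\mathbb E[(\ell_Y-\ell_{Y^j})(H^j)-(\ell_Y-\ell_{Y^j})(H^{j-1})]\big|\\&\le\frac{\varepsilon\,\mathbb E(X_{1,j}-X'_j)^2}{2\sqrt{dm}}=\frac\varepsilon{\sqrt{dm}}.\end{aligned}$$
Summing over $j$ and adding the cost of rounding gives $\mathcal G_\nabla\le3\varepsilon\sqrt{d/m}=3d^{1/4}/\sqrt m$. Proposition 4 and Lemma 2 give the other claims. ∎

## 5. Comparison between notions of regularity

Subgaussianity lies between boundedness and bounded variance, and neither of these two assumptions allows any gain.

**Proposition 9.** *Let $\mathcal W$ be any finite set.*

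1. *For $N_\infty$ and $N_2$, we have $\mathcal G_\Delta=\mathcal G_\nabla$.*
2. *For $N_{\rm Lip}$, we have $\mathcal G_\Delta\le C\sqrt d\,\mathcal G_\nabla$.*
3. *For $N_{\rm SG}$, if every point of $\mathcal X$ has mass at least $p>0$, then $\mathcal G_\Delta\le\sqrt{2\log(1/p)}\,\mathcal G_\nabla$.*

*Proof.* In each case it suffices to find a Lipschitz extension. Mollifying it in $y$ preserves the constant and changes $\mathcal G$ arbitrarily little.

For $N_\infty$, use McShane's formula $\min_w(\ell(w,x)+\|y-w\|)$.

For $N_2$ and $N_{\rm Lip}$, fix $w_0\in\mathcal W$ and view $w\mapsto\bar\ell_w-\bar\ell_{w_0}$ as a $1$-Lipschitz map into its finite-dimensional span. By Kirszbraun's theorem, it extends with constant $1$ when the target is Hilbertian. By Lee and Naor (2005), it extends with constant $C\sqrt d$ for every normed target.

For the last claim, apply (5) to the increments of $\bar\ell$ and use McShane's formula with the resulting Lipschitz constant. Hoeffding's lemma gives $N_{\rm SG}\le N_\infty$. ∎

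Example 1 has $\log(1/p)\le4\sqrt d$, so the third bound is also sharp up to a constant. The table summarises the order of the largest possible gain.

| Regularity | Chained bounds that use it | Separated nets | All finite sets |
|---|---|---|---|
| Bounded | Total variation, lautum | $1$ | $1$ |
| Bounded variance | $\chi^2$ | $1$ | $1$ |
| Subgaussian | MI | $d^{1/4}$ | between $d^{1/4}$ and $d^{1/3}$ |
| Lipschitz in $x$ | Wasserstein | $d^{1/4}$ | between $d^{1/4}$ and $d^{1/2}$ |

## 6. Conclusion

A regular gradient constrains the loss at hypotheses that are never selected. This can reduce the worst-case generalisation error by a factor of order $d^{1/4}$, which chaining along refining nets cannot detect. Our upper bounds limit this particular advantage, and the chained bounds may also be loose for other reasons.

Two questions remain open. The first is the exact order of $e(d)$. The second is whether the Wasserstein separation survives with a Euclidean metric on the inputs, since Example 2 relies on a different norm.

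## Appendix A. Omitted proofs of Section 3

### A.1 Proof of Proposition 4

Let $\rho_r$ be the probability density on $\mathbb R^d$ proportional to $(1-\|u\|^2/r^2)_+^2$.

**Lemma 10.** *Let $z\mapsto g_z$ be a Borel map from $\mathbb R^d$ to a finite set of functions on $\mathcal X$, and let $h_y=\int\rho_r(u)g_{y+u}\,\mathrm du$. Then $h$ is $C^1$ in $y$. If $N(g_z-g_{z'})\le A(\|z-z'\|+b)$ on the ball of radius $r$ around $y$, then*
$$N(\theta\cdot\nabla h_y)\le A(1+2b\sqrt d/r).$$

*Proof.* The density $\rho_r$ is $C^1$, and $\partial_\theta\rho_r$ is odd under the reflection $u^*=u-2(u\cdot\theta)\theta$. Hence
$$\theta\cdot\nabla h_y=-\tfrac12\int\partial_\theta\rho_r(u)\,(g_{y+u}-g_{y+u^*})\,\mathrm du.$$
Its seminorm is at most $A\int|\partial_\theta\rho_r|\,|u\cdot\theta|+Ab\cdot\frac12\int|\partial_\theta\rho_r|$. The first integral equals $1$, by integration by parts.

The quantity $\frac12\int|\partial_\theta\rho_r|$ is the density of $u\cdot\theta$ at zero. With $k=(d+3)/2$, it equals $\big(r\int_{-1}^1(1-t^2)^k\mathrm dt\big)^{-1}$. Since $(1-t^2)^k\ge(1-kt^2)_+$, this is at most $3\sqrt k/(4r)\le2\sqrt d/r$. ∎

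*Proof of Proposition 4.* Let $\mathcal W$ have mesh $\varepsilon$, and let $P$ be the projection onto the convex body in which it is maximal. The map $g_z=\ell_{\pi(Pz)}$ satisfies the hypothesis of Lemma 10 everywhere, with $A=1$ and $b=2\varepsilon$. Taking $r=\varepsilon d^{1/4}$ gives
$$N(\theta\cdot\nabla h_y)\le1+4d^{1/4},\qquad N(h_w-\ell_w)\le r+\varepsilon\quad\text{for }w\in\mathcal W.$$
Let $\phi(u)=(1-4\|u\|^2)_+^2$, whose gradient has norm at most $4$, and set
$$\tilde\ell_y=h_y+\sum_{w\in\mathcal W}\phi\Big(\frac{y-w}\varepsilon\Big)(\ell_w-h_w).$$
The supports of the bumps have disjoint interiors. So $\tilde\ell$ is an extension with constant $1+4d^{1/4}+4(d^{1/4}+1)\le13d^{1/4}$. ∎

### A.2 Subgaussian extension at a single scale

From now on $N=N_{\rm SG}$, and $\ell$ is admissible for $\mathcal G_\Delta$. We may assume that each $\ell_w$ is centred, since the means can be interpolated by any smooth function. We may also assume that $d\ge24^3$, by embedding in a larger space. Set
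$$\sigma=d^{-1/2},\qquad\lambda=d^{1/3},\qquad n=\lceil\sqrt d\rceil,\qquad\tau=\sigma/\sqrt n.$$
Then $\lambda^{3/2}\le n\le\lambda^2$, $n\sigma\le2$, and $\lambda\sigma=\lambda^{-1/2}$. Write $f_z=\ell_{\pi(z)}$. As $\pi(z)$ is a nearest point,
$$\|\pi(z)-\pi(y)\|\le2\|z-\pi(y)\|\le2\|z-y\|+2D(y).\tag{7}$$

**Proposition 11.** *Let $\mathcal V$ be a finite subset of $\{D\le1\}$. There are functions $(g_v)_{v\in\mathcal V}$ on $\mathcal X$ such that $\|g_v-f_v\|_{\psi_2}\le C\lambda$ for all $v$, and*
$$\|g_v-g_{v'}\|_{\psi_2}\le C\lambda\sigma\qquad\text{whenever }\|v-v'\|\le\sigma.$$

The reduction to an averaged statement follows the duality method of Ball (1992). Step 1 uses the elementary half of the variational formula of Boué and Dupuis (1998), in discrete time.

*Proof.* Call $(v,v')\in\mathcal V^2$ a *link* if $\|v-v'\|\le\sigma$. Fix a symmetric law $\mu$ on links, and let $(V,V')\sim\mu$ be independent of $X$. We first control the increments on average over $\mu$.

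Let $\tilde G$ be $G$ conditioned on $\|G\|\le2\sqrt d$, an event of probability at least $1/2$. Let $B_k=\tau(\tilde G_1+\dots+\tilde G_k)$, with copies of $\tilde G$ independent of each other and of everything else. Let $Q_k(z,\cdot)$ be a conditional law of $V'-V$ given $V+B_k=z$. We choose it to be supported in the ball of radius $\sigma$ for every $z$.

For each fixed $x$, put $U_n(z)=\lambda f_z(x)$. For $k=n-1,\dots,0$, define
$$e^{U_k(z)}=\tfrac12\,\mathbb E\Big[\big(e^{U_{k+1}(z+\tau G)}+e^{U_{k+1}(z+J+\tau G)}\big)\mathbf 1_{\|G\|\le3\sqrt d}\Big],\tag{8}$$
where $J\sim Q_k(z,\cdot)$ is independent of $G$. These functions are jointly measurable in $(z,x)$ and bounded in $z$. Still with $x$ fixed, set
$$u_k(y)=\mathbb E\,U_k(y+B_k),\qquad\Phi=\frac1n\sum_{k=1}^nu_k,\qquad\Delta=u_0-u_n+n\log4.$$
For all $y,y'$,
$$\Phi(y')-\Phi(y)-\frac{\Delta(y)}n=\frac1n\sum_{k=0}^{n-1}\big(u_{k+1}(y')-u_k(y)-\log4\big).\tag{9}$$
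Our candidate is $g_v=\Phi(v)/\lambda$.

*Step 1: the Gaussian steps.* Let $\|a\|\le\sigma$ and $\alpha=a/\tau$, so that $\|\alpha\|\le\sqrt n\le\sqrt d$. Keep only the first term in (8), shift $G$ by $\alpha$, and restrict to $\|G\|\le2\sqrt d$. This gives
$$e^{U_k(z)}\ge\tfrac14\,\mathbb E\exp\big(U_{k+1}(z+a+\tau\tilde G)-\alpha\cdot\tilde G-\|\alpha\|^2/2\big).$$
Apply Jensen's inequality, use $\mathbb E\tilde G=0$, and average the logarithms over $z=y+B_k$. We obtain
$$u_{k+1}(y+a)-u_k(y)-\log4\le\|\alpha\|^2/2.$$
By (9),
$$\Phi(y+a)-\Phi(y)\le\frac{\Delta(y)}n+\frac{n\|a\|^2}{2\sigma^2}.\tag{10}$$
The case $a=0$ gives $u_{k+1}\le u_k+\log4$. Consequently $u_n-n\log4\le u_k\le u_n+\Delta$, and
$$\Delta\ge0,\qquad|\Phi-u_n|\le\Delta+n\log4.\tag{11}$$

*Step 2: the jumps.* Given $V+B_k=z$, the point $V'+B_{k+1}$ has the law of $z+J+\tau\tilde G$. Keeping only the second term in (8) therefore gives, for each $x$,
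$$\mathbb E\exp\big(U_{k+1}(V'+B_{k+1})-U_k(V+B_k)\big)\le4.$$
Let $\zeta=\Phi(V')-\Phi(V)$ and $\eta=\zeta-\Delta(V)/n$. Apply Jensen's inequality to the averages over $(B_k,B_{k+1})$ and over $k$. By (9),
$$\mathbb Ee^\eta\le1.\tag{12}$$

*Step 3: the size of $\Delta$.* Fix $y$ with $D(y)\le2$. Unrolling (8) gives $e^{u_0(y)}=\mathbb E[e^{\lambda f_Z(x)}\mathbf 1_A]$, with the following notation.

- $G_1,\dots,G_n$ are independent standard Gaussian vectors, and $A$ is the event that all their norms are at most $3\sqrt d$.
- $\Gamma=\tau\sum_kG_k$ is Gaussian with covariance $\sigma^2\mathrm{Id}$.
- $Z-y-\Gamma$ is a sum of at most $n$ jumps, so its norm is at most $n\sigma\le2$.

The joint law of these objects does not depend on $x$. Take $B_n$ independent of them and let $R=\|\pi(Z)-\pi(y+B_n)\|$. By (7),
$$R\le12+2\|\Gamma\|+2\|B_n\|.$$
Now let $x=X$ be random. For $p\ge1$, Jensen's inequality and the subgaussian increments of $\ell$ give
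$$\mathbb Ee^{p(u_0(y)-u_n(y))}\le\mathbb E\big[e^{p\lambda(f_Z(X)-f_{y+B_n}(X))}\mathbf 1_A\big]\le\mathbb E\big[e^{p^2\lambda^2R^2/2}\mathbf 1_A\big].$$

For $p=1$, use $R^2/2\le216+6\|\Gamma\|^2+6\|B_n\|^2$. Since $12\lambda^2/d\le1/2$,
$$\mathbb Ee^{6\lambda^2\|\Gamma\|^2}=(1-12\lambda^2/d)^{-d/2}\le e^{12\lambda^2}.$$
The law of $B_n$ has density at most $2^n$ with respect to that of $\Gamma$. Therefore
$$\mathbb Ee^{\Delta(y)}\le8^ne^{240\lambda^2}\le e^{256\lambda^2}.\tag{13}$$

For general $p\ge1$, note that $\|B_n\|\le2\sqrt n$, and that $\|\Gamma\|\le3\sqrt n$ on $A$. So $R\le22\sqrt n$ on $A$, and $\mathbb Ee^{p\Delta(y)}\le e^{256p^2\lambda^2n}$.

Apply Markov's inequality, using (13) when $512\lambda^2\le s\le512\lambda^2n$, and $p=s/(512\lambda^2n)$ for larger $s$. In both ranges,
$$\mathbb P(\Delta(y)>s)\le\exp\Big(-\frac{s^2}{1024\lambda^2n}\Big).$$
As $\Delta\ge0$ and $n\le\lambda^2$, we conclude that
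$$\|\Delta(y)\|_{\psi_2}\le C\lambda^2.\tag{14}$$

*Step 4: the approximation error.* Write
$$g_v-f_v=\frac{\Phi(v)-u_n(v)}\lambda+\mathbb E_{B_n}[f_{v+B_n}-f_v].$$
The first term has $\psi_2$ norm at most $C\lambda$, by (11) and (14). So does the second, by (7) and $\|B_n\|\le2\sqrt n\le2\lambda$. Hence $\|g_v-f_v\|_{\psi_2}\le C\lambda$ for every $v\in\mathcal V$.

*Step 5: the increments.* All probabilities now refer to $(X,V,V')$. By (10) and (11), $\eta\le\min(\zeta,n/2)$.

Fix $0<t\le n$ and cut the segment $[V,V']$ into $q=\lceil n/t\rceil\le2n/t$ equal parts. Let $\bar\Delta$ be the average of $\Delta$ over their initial points, all of which satisfy $D\le2$. Summing (10) over the parts gives
$$\zeta\le\frac qn\bar\Delta+\frac n{2q}\le\frac{2\bar\Delta}t+\frac t2.$$
By convexity, (13) also holds for $\bar\Delta$. Thus
$$\mathbb P(\eta>t)\le\mathbb P(\bar\Delta>t^2/4)\le e^{256\lambda^2-t^2/4},$$
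which is at most $e^{-t^2/8}$ if $t\ge46\lambda$. For $t>n$ the probability is zero. For $t\le46\lambda$, (12) bounds it by $e^{-t}\le e^{-t^2/(46\lambda)}$. Altogether, $\|\eta_+\|_{\psi_2}\le C\sqrt\lambda$.

Using (14) and $n\ge\lambda^{3/2}$, we get
$$\|\zeta_+\|_{\psi_2}\le C\sqrt\lambda+C\lambda^2/n\le C\sqrt\lambda.$$
The variable $\zeta$ is symmetric, because $\mu$ is. Dividing by $\lambda$, we have proved that, for some $b=C\lambda^{-1/2}=C\lambda\sigma$,
$$\sum_e\mu(e)F_e(g)\le2,\qquad\text{where }F_{(v,v')}(g)=\mathbb E\exp\frac{(g_v(X)-g_{v'}(X))^2}{b^2}.\tag{15}$$

*Step 6: removing the average.* Let $\mathcal C$ be the convex set of families $g$ that satisfy the bound of Step 4 and have every $F_e(g)$ finite. Given any law $\mu_0$ on links, symmetrise it and average it with the uniform law. Then (15) provides $g\in\mathcal C$ with $\sum_e\mu_0(e)F_e(g)\le4$.

Each $F_e$ is convex. So the vectors that dominate $(F_e(g))_e$ coordinatewise, for some $g\in\mathcal C$, form a non-empty convex set. Suppose that it contained no vector with all coordinates below $5$. A separating hyperplane would then give a law $\mu_0$ with $\sum_e\mu_0(e)F_e\ge5$ on $\mathcal C$, a contradiction.

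Hence some $g\in\mathcal C$ has $F_e(g)<5$ for every link. By Jensen's inequality, $\|g_v-g_{v'}\|_{\psi_2}\le2b$ on every link. ∎

### A.3 Proof of Theorem 5

It remains to join the scales by a standard Whitney-type partition of unity. Assume $|\mathcal W|\ge2$. For each $j\in\mathbb Z$ we construct a map $y\mapsto h^j_y$, of class $C^1$ near $\{D\le2^{j+1}\}$, such that on this set
$$N(\theta\cdot\nabla h^j_y)\le C\lambda,\qquad N(h^j_y-f_y)\le C\lambda2^j.\tag{16}$$

If $2^{j+2}$ is smaller than the least distance in $\mathcal W$, take $h^j_y=f_y$, which is locally constant there. If $2^j\ge\operatorname{diam}\mathcal W$, take $h^j_y=\ell_{w_0}$ for a fixed $w_0\in\mathcal W$.

For each of the finitely many other $j$, let $r=2^{j+2}$. Choose a finite $(r\sigma/3)$-dense subset $\mathcal V$ of $\{D\le r\}$, and apply Proposition 11 with lengths and losses measured in units of $r$. For $z\in\mathbb R^d$, let $g_z$ be the value of $g$ at a nearest point of $\mathcal V$.

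Suppose that a segment $[z,z']$ lies in $\{D\le r\}$. Cutting it into parts of length at most $r\sigma/3$ shows that
$$N(g_z-g_{z'})\le C\lambda(\|z-z'\|+r\sigma).$$
Let $h^j$ be the convolution of $g$ with $\rho_{r/2}$. When $D(y)\le r/2$, the ball of radius $r/2$ around $y$ lies in $\{D\le r\}$. Since $\sigma\sqrt d=1$, Lemma 10 gives the first bound in (16). The second follows from the approximation bound of Proposition 11 and from (7).

Let $\chi_j(y)=(1-|\log_2D(y)-j|)_+$. These functions sum to one off $\mathcal W$. Each is $(3\cdot2^{-j})$-Lipschitz and supported in $\{2^{j-1}\le D\le2^{j+1}\}$. Define
$$H_y=\sum_j\chi_j(y)h^j_y\quad\text{for }y\notin\mathcal W,\qquad H_w=\ell_w\quad\text{for }w\in\mathcal W.$$
The map $H$ takes values in a finite-dimensional space of integrable functions. It is locally Lipschitz, and equals $\ell_w$ near each $w\in\mathcal W$. For almost every $y$,
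$$\theta\cdot\nabla H_y=\sum_j\chi_j(y)\,\theta\cdot\nabla h^j_y+\sum_j\big(\theta\cdot\nabla\chi_j(y)\big)(h^j_y-f_y).$$
At most three indices contribute, so (16) gives $N(\theta\cdot\nabla H_y)\le C\lambda$.

Finally, convolve $H$ with $\rho_s$, for $s$ small enough that the values on $\mathcal W$ do not change. The result is a $Cd^{1/3}$-extension of $\ell$. ∎
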